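# Feedback Capacity and Power Adaptation for Linear Channels with Memory against a Delayed Adversary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a known, finite-dimensional, linear time-invariant channel whose only noise is added by an adversary who sees the transmission with a delay of $d\ge1$ symbols. The terminals have perfect feedback and common randomness hidden from the adversary. For every finite $d$ we determine the capacity under power constraints, with a strong converse. It is the minimum of a log-determinant ratio under three linear matrix inequalities, and a linear scheme with random scrambling attains it. The same formula gives the optimal relation between rate and *SNR* when the rate is fixed and the transmit power follows an unknown noise power. For stable channels, its limit as $d\to\infty$ is the capacity for individual noise sequences. For every finite $d$, we also give a channel on which feedback multiplies the capacity by an arbitrarily large factor at a suitable *SNR*.

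## I. Introduction

This paper determines how fast one can communicate with feedback and common randomness over the channel

$$y_i=\sum_{j\ge0}H_jx_{i-j}+s_i,\qquad x_i\in\mathbb R^p,\quad y_i,s_i\in\mathbb R^q. \tag{1}$$

The transfer function $H(z)=\sum_jH_jz^j$ is rational and known. The noise $s_i$ is chosen by an adversary who has seen the transmission up to time $i-d$. Nothing is assumed about it beyond this delay and a bound on its power.

Lomnitz and Feder [1] treated the scalar memoryless case $H=1$, $d=1$. They multiplied the symbols of the Schalkwijk–Kailath scheme [2] by shared random signs. At a fixed rate $R$, the mean transmit power then follows the unknown noise power with gain $e^{2R}-1$, as the Gaussian capacity formula requires. Houri, Merhav and Sabag [3] recently reached this formula without common randomness, for the same channel and noise that ignores the message. Individual noise and unknown channels over finite alphabets are treated in [4], [5].

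Without memory, a fresh sign on each symbol makes the adversary's observations useless. With memory, the adversary can cancel the echoes of the inputs it has seen, and spectral shaping makes future inputs predictable. The transmitter, in turn, can use feedback to exploit any spectral shaping of the noise. The capacity must balance these effects, and it depends on $d$.

Earlier work covers parts of this setting. Vector and colored Gaussian arbitrarily varying channels are solved in [6], [7], without feedback and with an adversary who sees nothing. Jammers who observe the input of a memoryless channel appear in [8]–[11]. Feedback capacity with memory is known for Gaussian noise with known statistics [12]–[15]. To our knowledge, the capacity of (1) was not known even for two taps and $d=1$.

Our main step is to trade the adversary's delay for $d$ fictitious channel inputs, which the transmitter accounts for but never sends. The optimality conditions of one matrix program then produce the scheme, and its feasible points produce the adversary. The fictitious inputs are a form of the martingale multipliers for information constraints of [16], [17]. We also use storage functions [18] and the view of feedback coding as stabilization of an expanding system [19]. The random signs come from [1].

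## II. Statement of the main result

Logarithms are natural, and all signals vanish at times $i\le0$. We write $|v|$ for the Euclidean norm, $|v|_M^2=v^TMv$, and $\|x\|^2=\sum_{i\le n}|x_i|^2$. Put $P=\|x\|^2/n$ and $N=\|s\|^2/n$. The channel is *stable* if $\sum_j\|H_j\|<\infty$.

A scheme of rate $R$ conveys a message $m\in\{1,\dots,\lceil e^{nR}\rceil\}$. The input $x_i$ depends on $m$, on $y_1^{i-1}$ and on the common randomness. A noise policy has *delay $d$* if $s_i$ is a function of $x_1^{i-d}$, $y_1^{i-d}$ and private randomness independent of the common randomness. The policy may depend on the scheme and the message, although those in our converse do not. By $d=\infty$ we mean individual sequences, fixed in advance.

We consider two problems.

* **Power adaptation.** A rate $R$ is *attainable with gain $\gamma>0$* if, for all $\epsilon,\delta,N^*>0$ and all large $n$, some scheme has error probability at most $\epsilon$ and $\mathbb EP\le\gamma\,\mathbb EN+\delta$. This must hold for every message and every policy of delay $d$ with $N\le N^*$.
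* **Fixed constraints.** For $P^*,N^*>0$, the *capacity* is the supremum of the rates with vanishing error probability, when $P\le P^*$ and $N\le N^*$ must always hold.

For finite $d$, add fictitious inputs $u=(u^0,\dots,u^{d-1})$, each in $\mathbb R^q$, where $u^j$ reaches the output after $j$ steps. The augmented transfer function is $[H(z),I,zI,\dots,z^{d-1}I]$. Take a minimal (controllable and observable) realization of it, with state $\xi_i\in\mathbb R^k$ and $\xi_1=0$. Stack its state and output equations:

$$\begin{pmatrix}\xi_{i+1}\\ \sum_jH_jx_{i-j}+\sum_{j<d}u^j_{i-j}\end{pmatrix}=A\xi_i+Bx_i+Fu_i. \tag{2}$$

The matrices $A,B,F$ have $\ell=k+q$ rows. For $v\in\mathbb R^\ell$, let $[v]_1$ be its first $k$ coordinates and $[v]_2$ its last $q$. Define

$$C_d(\gamma)=\min_{X\succ0,\;W}\ \frac12\log\frac{\det W}{\det X}, \tag{3}$$

over symmetric matrices $X$ of size $k$ and $W$ of size $\ell$ that satisfy

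$$W\succeq\begin{pmatrix}X&0\\0&I\end{pmatrix},\qquad W\succeq\gamma BB^T+FF^T,\qquad W\succeq\gamma BB^T+AXA^T. \tag{4}$$

When $k=0$ we take $\det X=1$. Section III-D shows that the minimum is attained.

**Theorem 1.** *Let $H$ be rational and $1\le d<\infty$.*

*(a) Let $R<C_d(\gamma)$ and $\epsilon,\delta,N^*>0$. For all large $n$ there is a linear feedback scheme of rate $R$, using common randomness, such that for every message and every policy of delay $d$ with $\mathbb EN\le N^*$,*

$$\Pr(\hat m\ne m)\le\epsilon,\qquad \mathbb EP\le\gamma\,\mathbb EN+\delta,\qquad \Pr(P>\gamma N+\delta)\le\epsilon .$$

*(b) No rate above $C_d(\gamma)$ is attainable with gain $\gamma$, by any scheme.*

*(c) The capacity is $C_d(P^*/N^*)$. At every higher rate, some admissible policy drives the average error probability to one.*

**Theorem 2.** *Let $H$ be rational and stable, and put $C_\infty=\lim_{d\to\infty}C_d$. For individual noise sequences, the supremum of the rates attainable with gain $\gamma$ is $C_\infty(\gamma)$, and the capacity is $C_\infty(P^*/N^*)$.*

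Thus not knowing the noise power costs nothing in rate. For $H=1$ and $d=1$, the constraints read $W\ge1$, $W\ge1+\gamma$ and $W\ge\gamma$, which gives the rate $\frac12\log(1+\gamma)$ of [1]. The following consequences show what memory changes.

**Corollary 1 (two taps).** *Let $H=H_0+H_1z$ be scalar, let $d=1$, and put $a_j=\sqrt\gamma\,|H_j|$. Then*

$$e^{C_1(\gamma)}=\begin{cases}\frac12\left(\sqrt{a_0^2+(1+a_1)^2}+\sqrt{a_0^2+(1-a_1)^2}\right),&a_1\le1,\\[2pt] \frac12\left(a_0+\sqrt{a_0^2+4a_1}\right),&1\le a_1\le1+a_0,\\[2pt] a_1,&a_1\ge1+a_0.\end{cases}$$

**Corollary 2 (low SNR).** *For rational stable $H$ and finite $d$, only the taps that arrive before the adversary can react contribute to first order:*

$$\lim_{\gamma\to0}\frac{C_d(\gamma)}\gamma=\frac12\sum_{j<d}\operatorname{tr}H_jH_j^T.$$

**Corollary 3 (unbounded gain from feedback).** *Let $d$ be finite, $H=z^d/(2-z)$, and $N^*=(1-\eta^2/4)P^*$ with $0<\eta\le1$. The capacity is at least $\eta^2/(8d+16)$. Without feedback it is at most $2\eta^3$, even with common randomness.*

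By contrast, feedback at most doubles the capacity under Gaussian noise [12].

Two facts will be used throughout. First, a change of state basis $\xi\mapsto S\xi$ acts on $X$ and $W$ by congruence with $S$ and $\operatorname{diag}(S,I)$, and preserves (3) and (4). Any feasible point can therefore be brought to $X=I$. Second, scaling $(X,W)$ by $\lambda\ge1$ gives

$$C_d(\gamma)\le C_d(\lambda\gamma)\le C_d(\gamma)+\tfrac q2\log\lambda. \tag{5}$$

## III. Presentation and analysis of the scheme

In this section we rescale the input so that $\gamma=1$.

### A. The feedback transmission scheme

The scheme iterates one linear step. We state its properties here and construct it in Section III-D.

**Lemma 1.** *Let $\rho>1$. In a suitable state basis there are a matrix $L_0$ and linear maps*

$$e=T\beta,\qquad x=x(\alpha,\beta),\qquad u=u(\alpha),\qquad \binom{\alpha'}{\beta'}=M\binom\alpha\beta-Lr$$

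*of $\alpha,\beta\in\mathbb R^\ell$ and $r\in\mathbb R^q$, with the following properties. Write $V(\beta)=|\beta|^2-|T\beta|^2$ and $t=r-[Ae+Bx+Fu]_2$.*

*(i) $T\beta'=[Ae+Bx+Fu]_1-L_0r$.*

*(ii) $V\ge0$, and whenever $\alpha=0$ or $\beta=0$,*

$$|\alpha'|^2+\rho^2V(\beta')+|x|^2+\rho^2|u|^2\le|\alpha|^2+V(\beta)+|t|^2. \tag{6}$$

*(iii) $\log|\det M|\ge C_d(1)-(\ell+q)\log\rho$.*

The transmitter keeps $K$ registers $\theta^1,\dots,\theta^K\in\mathbb R^\ell$ and a vector $\beta\in\mathbb R^\ell$. Together they form $\Theta\in\mathbb R^{(K+1)\ell}$. The message sets the initial value

$$\Theta_{k+1}=m\omega\bmod1,$$

taken coordinatewise, where $\omega$ is a fixed vector chosen below.

During the first $k$ symbols, the transmitter uses real and fictitious inputs to steer (2) to $\xi_{k+1}=T\beta_{k+1}$. By controllability this takes bounded energy. The fictitious inputs are only simulated.

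From then on, both terminals run the predictor

$$r_i=y_i-[A\hat\xi_i]_2,\qquad \hat\xi_{i+1}=[A\hat\xi_i]_1+L_0r_i,\qquad\hat\xi_{k+1}=0.$$

The common randomness consists of independent uniform indices $J_i\in\{1,\dots,K\}$ and signs $D_i\in\{\pm1\}$. At time $i>k$ the transmitter does the following.

1. It sets $\alpha_i=D_i\theta_i^{J_i}$, sends $x_i=x(\alpha_i,\beta_i)$, and records $u_i=u(\alpha_i)$.
2. It obtains $r_i$ from the feedback and computes $(\alpha',\beta')$.
3. It stores $\alpha'$ in register $J_i$ and sets $\beta_{i+1}=\beta'$.

By (1), (2) and property (i), induction gives

$$\xi_i-\hat\xi_i=T\beta_i=e_i,\qquad t_i=s_i-\sum_{j<d}u^j_{i-j}. \tag{7}$$

The unsent inputs thus reappear as additional noise. We show next that their energy cancels.

### B. Power analysis

Below, $c$ denotes constants independent of $n$, $K$ and the policy. The constant $c_K$ may also depend on $K$.

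Let $\mathcal G_i$ be generated by the adversary's randomness and by $(J_j,D_j)_{j<i}$. It determines the transmission up to time $i-1$, and hence the noise up to time $i+d-1$. Put $s_i=0$ for $i>n$, and define the $\mathcal G_i$-measurable vector $g_i=(g_i^0,\dots,g_i^{d-1})$ by

$$g_i^j=s_{i+j}-\sum_{l=j+1}^{d-1}u^l_{i+j-l}.$$

Then $t_i=g_i^0-u_i^0$ and

$$g_{i+1}=(g_i^1-u_i^1,\dots,g_i^{d-1}-u_i^{d-1},\,s_{i+d}).$$

Let $Q(\alpha,\beta,g)$ be the left side of (6) at $t=g^0-u^0$, plus $\sum_{j\ge1}|g^j-u^j|^2$. This is a nonnegative quadratic form, and (6) gives

$$Q(\alpha,0,0)\le|\alpha|^2+|u|^2,\qquad Q(0,\beta,g)\le V(\beta)+|g|^2.$$

Let $\mu_i$ be its cross term between $\alpha_i$ and $(\beta_i,g_i)$, and put

$$U_i=\sum_l|\theta_i^l|^2+V(\beta_i)+|g_i|^2.$$

The two bounds on $Q$ yield

$$U_{i+1}+|x_i|^2+(\rho^2-1)\big(V(\beta_{i+1})+|u_i|^2\big)\le U_i+|s_{i+d}|^2+\mu_i. \tag{8}$$

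The term $\mu_i$ is odd in $D_i$. By Cauchy–Schwarz for $Q$, it satisfies $\mu_i^2\le c|\alpha_i|^2(V(\beta_i)+|g_i|^2)$. Since $J_i$ is uniform,

$$\mathbb E[\mu_i\mid\mathcal G_i]=0,\qquad \mathbb E[\mu_i^2\mid\mathcal G_i]\le\frac cK\,U_i\big(V(\beta_i)+|g_i|^2\big). \tag{9}$$

All signals are square integrable, so $\mathcal M_j=\sum_{k<i\le j}\mu_i$ is a martingale.

The vector $g_{k+1}$ differs from $(s_{k+1},\dots,s_{k+d})$ by a bounded amount. Summing (8) therefore gives, for $k\le j\le n$,

$$U_{j+1}+\sum_{i\le j}|x_i|^2+(\rho^2-1)\sum_{k<i\le j}\big(V(\beta_{i+1})+|u_i|^2\big)\le\Xi+\mathcal M_j, \tag{10}$$

where $\Xi=\|s\|^2+c_K(1+\|s\|)$. Taking expectations proves

$$\mathbb EP\le\mathbb EN+O(n^{-1/2}).$$

For large $n$ we have $\mathbb E\Xi\le2nN^*$. Then (10) and the definition of $g_i$ also give

$$\mathbb EU_{n+1}+\mathbb E\sum_{k<i\le n}\big(|x_i|^2+|u_i|^2+|t_i|^2+|g_i|^2+V(\beta_i)\big)\le cn. \tag{11}$$

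We now bound the power of a single transmission. Since $\mathcal M_n\ge-\Xi$, we have $\mathbb E|\mathcal M_n|\le2\,\mathbb E\Xi$. The inequalities of Doob and Markov, applied to (10), give

$$\Pr\big(\max_iU_i>hn\big)\le12N^*/h\qquad\text{for every }h>0.$$

By (9) and (11), the sum $\sum_i\mu_i\mathbf 1\{U_i\le hn\}$ has mean zero and variance at most $chn^2/K$. Also, $(\Xi-\|s\|^2)/n\to0$ in mean. Hence, uniformly over messages and policies,

$$\Pr(P>N+\delta)\le\frac{12N^*}h+\frac{ch}{K\delta^2}+o(1). \tag{12}$$

### C. Error analysis

The residuals $r_i$ depend only on the outputs. For each candidate message, the receiver can therefore run the transmitter's recursion and compute $t_i=r_i-[Ae_i+Bx_i+Fu_i]_2$. It selects the candidate with the smallest score

$$\sum_l|\theta^l_{n+1}|^2+V(\beta_{n+1})+\sum_{k<i\le n}\big(|x_i|^2+|u_i|^2+|t_i|^2\big).$$

By (11), the true message has score at most $n^2$ with probability $1-O(1/n)$.

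Suppose two messages both have score at most $n^2$. The difference of their trajectories has score at most $4n^2$ and follows the recursion with $r=0$. By property (i), this difference satisfies

$$(e_{i+1},-t_i)=Ae_i+Bx_i+Fu_i.$$

By observability, $e_{n+1}$ is a fixed linear function of the last $k$ values of $(x,u,t)$. Since $|\beta|^2=V(\beta)+|e|^2$, the difference obeys $|\Theta_{n+1}|\le cn$.

For such differences, the map $\Theta_{k+1}\mapsto\Theta_{n+1}$ is linear and depends only on the common randomness. Its determinant has modulus $|\det M|^{n-k}$. The difference of the two message points thus lies in an ellipsoid $\mathcal E$ that does not depend on the noise, with

$$\operatorname{vol}\mathcal E\le(cn)^{(K+1)\ell}\,|\det M|^{-(n-k)}.$$

If $\omega$ is uniform on the unit cube, so is $j\omega\bmod1$ for every integer $j\ne0$. The probability that $j\omega\in\mathcal E+\mathbb Z^{(K+1)\ell}$ for some $0<|j|\le e^{nR}$ is then at most $2e^{nR}$ times this volume bound. Fix an $\omega$ for which the same bound holds over the common randomness alone. For every message and policy,

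$$\Pr(\hat m\ne m)\le O(1/n)+2e^{nR}(cn)^{(K+1)\ell}\,|\det M|^{-(n-k)}. \tag{13}$$

### D. Setting the parameters

*Proof of Lemma 1.* We first construct the maps for $\rho=1$, using only the minimality of $(A,B,F)$.

*The minimizer.* Take a minimizing sequence for (3), and bring each term to $X=I$ by a basis change $S_j$. In the new bases $W\succeq I$ has bounded determinant, so $W$ is bounded. By (4), the transformed realizations are bounded too. So are their controllability and observability matrices, $S_j\mathcal C$ and $\mathcal OS_j^{-1}$. The fixed matrices $\mathcal C$ and $\mathcal O$ have rank $k$, so $S_j$ and $S_j^{-1}$ are bounded. A subsequence converges to a minimizer. We work in the basis where it has $X=I$.

*The multipliers.* Let $W_0,W_1,W_2$ be the right sides in (4), in order. The feasible set is convex and has a strictly feasible point, and the minimizer also minimizes the linearized objective over it. Semidefinite duality gives $Z_0,Z_1,Z_2\succeq0$ with

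$$Z_0+Z_1+Z_2=W^{-1},\qquad \Pi Z_0\Pi^T+A^TZ_2A=I,\qquad WZ_j=W_jZ_j, \tag{14}$$

where $\Pi v=[v]_1$. Put $Y=W-I$, so that $YZ_0=0$. Define

$$G=\begin{pmatrix}Z_1^{1/2}\\Z_2^{1/2}\end{pmatrix},\qquad \Gamma=I-GWG^T,\qquad \Delta=\Gamma+GG^T=I-GYG^T.$$

Since $G^TG=W^{-1}-Z_0$, we have $\Gamma\succeq0$ and

$$WG^TG=I-Z_0,\qquad WG^T\Delta GW=I-Z_0, \tag{15}$$

$$\det\Delta=\det(I-YW^{-1})=1/\det W.$$

*The inputs.* For $\zeta=(\alpha,\beta)$ put $a=Z_1^{1/2}\alpha$ and $b=Z_2^{1/2}\beta$, and set

$$e=A^Tb,\qquad x=B^T(a+b),\qquad u=F^Ta.$$

Thus $T=A^TZ_2^{1/2}$. By (14), $TT^T\preceq I$, so $V\ge0$. Also

$$Ae+Bx+Fu=W_1a+W_2b=WG^T\zeta. \tag{16}$$

Taking the inner product with $G^T\zeta=a+b$ gives

$$\zeta^T\Gamma\zeta=|\zeta|^2-|e|^2-|x|^2-|u|^2-a^TAe-b^TFu. \tag{17}$$

The last two terms vanish if $\alpha=0$ or $\beta=0$.

*The update.* Because $Z_0\succeq0$, the range of its upper right block lies in the range of its upper left block. We can therefore choose $L_0$ so that $\tilde r=(L_0r,r)$ satisfies $\Pi Z_0\tilde r=0$ for all $r$. Put

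$$w=\zeta-G\tilde r,\qquad e'=[Ae+Bx+Fu]_1-L_0r.$$

By (15) and (16), $e'=\Pi WG^Tw$.

By (14) and (15), the rows of $\Pi WG^T\Delta^{1/2}$ and the rows of $[\,0\ \ T\,]$ have the same Gram matrix, namely $A^TZ_2A$. Hence $\Pi WG^T\Delta^{1/2}=[\,0\ \ T\,]O$ for an orthogonal matrix $O$. Set

$$M=O\Delta^{-1/2},\qquad(\alpha',\beta')=Mw.$$

Then $T\beta'=e'$, which is (i). Moreover $|\det M|=\sqrt{\det W}$, which is (iii).

For (ii), note that $\tilde r=WG^T\zeta+(-e',t)$, so $w=\Gamma\zeta-G(-e',t)$. The matrix $\Delta^{-1/2}[\,\Gamma^{1/2}\ \ G\,]$ has orthonormal rows. Therefore

$$|\alpha'|^2+|\beta'|^2=|\Delta^{-1/2}w|^2\le\zeta^T\Gamma\zeta+|e'|^2+|t|^2.$$

With (17), this gives (6).

*General $\rho$.* Let $S=\operatorname{diag}(\rho I_k,I_q)$, which commutes with changes of state basis. Apply the construction to the minimal triple $(SA,SB,SF/\rho)$. If $(X,W)$ is feasible for this triple, then $(X,\rho^2S^{-1}WS^{-1})$ is feasible for the original one. The new minimum is thus at least $C_d(1)-q\log\rho$.

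Now divide the resulting $u$, $\beta'$ and $L_0$ by $\rho$. This gives (i) and (ii) as stated, and lowers $\log|\det M|$ by $\ell\log\rho$. ∎

Given $R<C_d(1)$, choose $\rho$ so that $\log|\det M|>R$. Then choose $h$, $K$ and $n$ large, in this order, in (12) and (13). This proves Theorem 1(a).

For the direct part of (c), let $R<C_d(P^*/N^*)$. By (5), we can choose $\gamma$ and $\delta$ with $R<C_d(\gamma)$ and $\gamma N^*+\delta\le P^*$. Let the transmitter fall silent if its next symbol would exceed the budget. By (a), this happens with probability at most $\epsilon$.

## IV. Presentation and analysis of the adversary

Let $R>C_d(\gamma)$, where $\gamma=P^*/N^*$ in part (c). By (5), the inequality survives a small increase of $\gamma$. After rescaling the input, we may therefore assume

$$\gamma<1,\qquad R>C_d(1).$$

Take a minimizer for $C_d(1)$ with $X=I$. Enlarge $W$ slightly, so that all three constraints are strict and still $\frac12\log\det W<R$. Put

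$$Y=W-I\succ0,\qquad\Sigma=(I+Y^{-1})^{-1}.$$

The message is uniform throughout this section.

### A. The noise policy

Write $F=[F_0,\dots,F_{d-1}]$. By observability, a state is determined by its free response. The impulse responses of the fictitious inputs therefore force

$$F_0=\binom0I,\qquad F_j=\binom{\phi_j}0,\qquad A\phi_j=F_{j-1}\quad(1\le j<d). \tag{18}$$

The adversary keeps a vector $e\in\mathbb R^k$ and a plan $f=(f^0,\dots,f^{d-1})$ for its next $d$ noise symbols. Its storage function is

$$\Omega(e,f)=\max_{x,u}\left\{|Ae+Bx+Fu|^2_{W^{-1}}-|x|^2-|u|^2+2u^Tf\right\}.$$

By the second constraint in (4), the expression in braces is strictly concave in $(x,u)$. So $\Omega$ is a quadratic form. It is nonnegative, as the choice $x=u=0$ shows. The third constraint says that

$$|Ae+Bx|^2_{W^{-1}}\le|e|^2+|x|^2. \tag{19}$$

**Lemma 2.** *(i) There is a matrix $\Lambda$ with $\Omega(e,\Lambda e)\le|e|^2$ for all $e$.*

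*(ii) There are $e'$ and $f^d$, linear in $(e,f,x)$, such that with $f'=(f^1,\dots,f^d)$,*

$$\big|Ae+Bx+(-e',f^0)\big|^2_{Y^{-1}}+|f^0|^2+\Omega(e',f')\le\Omega(e,f)+|x|^2. \tag{20}$$

*Proof.* (i) Let $x^*$ maximize $|Ae+Bx|^2_{W^{-1}}-|x|^2$, and put $\Lambda e=-F^TW^{-1}(Ae+Bx^*)$. Then $(x^*,0)$ is stationary in the definition of $\Omega(e,\Lambda e)$, so it is the maximizer. Now apply (19).

(ii) The left side of (20) is a nonnegative quadratic form in all its variables. It therefore has a minimizer $(e',f^d)$ that is linear in $(e,f,x)$. Let $(x',u')$ attain $\Omega(e',f')$ there.

The gradient of $\Omega$ can be computed with $(x',u')$ held fixed. Stationarity in $f^d$ shows that the last block of $u'$ is zero. Stationarity in $e'$ shows that $e'$ minimizes the following convex function of $\tilde e$:

$$\big|Ae+Bx+(-\tilde e,f^0)\big|^2_{Y^{-1}}+|f^0|^2+|A\tilde e+Bx'+Fu'|^2_{W^{-1}}-|x'|^2-|u'|^2+2u'^Tf'. \tag{21}$$

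Its value at $e'$ is the left side of (20). It suffices to bound (21) at one convenient $\tilde e$.

Put $u^j=(u')^{j-1}$ for $1\le j<d$. Choose $u^0$ so that the vector $\pi=W^{-1}(Ae+Bx+Fu)$ satisfies $[\pi]_2=u^0-f^0$. This linear equation is solvable because $W^{-1}\prec I$. Take $\tilde e=[\pi-Fu]_1$.

By (18), $Fu'=A[Fu]_1$ and $Fu-\pi=(-\tilde e,f^0)$. Hence

$$Ae+Bx+(-\tilde e,f^0)=Y\pi,\qquad A\tilde e+Fu'=A[\pi]_1.$$

We also have $|f^0|^2=|[\pi]_2|^2-|u^0|^2+2(u^0)^Tf^0$. Using (19), we bound (21) by

$$\pi^TY\pi+|\pi|^2-|u|^2+2u^Tf=|Ae+Bx+Fu|^2_{W^{-1}}-|u|^2+2u^Tf.$$

By the definition of $\Omega$, this is at most $\Omega(e,f)+|x|^2$. ∎

We can now define the policy. Let $v_i$ be i.i.d. $\mathcal N(0,\Sigma)$, and put $\kappa=n^{2/3}$, with $n$ so large that $\kappa>\ell$. Start from $e_1=0$, $f_1=0$ and levels $\sigma_1=\dots=\sigma_d=1$. At time $i$, let $\nu_i=\sigma_iv_i$, and let $(e',f')$ be given by Lemma 2(ii) at $(e_i,f_i,x_i)$. Set

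$$s_i=f_i^0+[\nu_i]_2,\qquad e_{i+1}=e'-[\nu_i]_1,\qquad f_{i+1}=f'-\Lambda[\nu_i]_1,$$

$$\tilde y_i=Ae_i+Bx_i+(-e_{i+1},s_i),\qquad \sigma_{i+d}^2=\sigma_i^2+\frac{|\tilde y_i|^2_{Y^{-1}}-\ell\sigma_i^2}\kappa. \tag{22}$$

The input $x_i$ enters the plan only through its last entry, and it enters the levels only from $\sigma_{i+d}$ on. So this policy has delay $d$.

Expand $|\tilde y_i|^2_{Y^{-1}}+|s_i|^2+\Omega(e_{i+1},f_{i+1})$ in $\nu_i$. The constant term is bounded by (20). By Lemma 2(i), the quadratic term is at most $|\nu_i|^2_{Y^{-1}}+|\nu_i|^2=|\nu_i|^2_{\Sigma^{-1}}$. Thus

$$|\tilde y_i|^2_{Y^{-1}}+|s_i|^2+\Omega(e_{i+1},f_{i+1})\le\Omega(e_i,f_i)+|x_i|^2+\ell\sigma_i^2+\lambda_i. \tag{23}$$

Here $\lambda_i$ is $\sigma_i^2(|v_i|^2_{\Sigma^{-1}}-\ell)$ plus a fixed bilinear form in $\nu_i$ and $(e_i,f_i,x_i)$. It has mean zero given the message, the common randomness and $v_1^{i-1}$.

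### B. Power analysis

Define

$$\Psi_i=\Omega(e_i,f_i)+\kappa\sum_{j=0}^{d-1}\sigma^2_{i+j}+\sum_{j<i}|s_j|^2.$$

By (22) and (23),

$$\Psi_1=\kappa d=o(n),\qquad\Psi_{i+1}\le\Psi_i+|x_i|^2+\lambda_i. \tag{24}$$

Let $\mathcal B$ be the event that $\Psi_{i+1}>nN^*$ for some $i\le n$. Let $\tau$ be the first such $i$, with $\tau=n$ outside $\mathcal B$.

The actual adversary follows the policy, but falls silent when its next symbol would exceed the energy $nN^*$. This adversary is admissible and has delay $d$. It produces the same $x_1^\tau$ as the untruncated policy, and outside $\mathcal B$ it produces the same transmission. We bound $\Pr(\mathcal B)$ in each of the two problems.

*Power adaptation.* The actual noise energy is at most $\Psi_{\tau+1}$. The levels are bounded up to time $\tau$, so the stopped signals are square integrable. Optional stopping in (24), with the scheme's power guarantee, gives

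$$\mathbb E\Psi_{\tau+1}\le\kappa d+\gamma\,\mathbb E\Psi_{\tau+1}+n\delta.$$

By Markov's inequality,

$$\Pr(\mathcal B)\le\frac{\delta+o(1)}{(1-\gamma)N^*}. \tag{25}$$

*Fixed constraints.* On $\mathcal B$, inequality (24) forces

$$\sum_{i\le\tau}\lambda_i\ge n(N^*-P^*)-\kappa d,$$

where $P^*<N^*$. We show that this sum has variance $o(n^2)$.

For $i\le\tau$ we have $\sigma_i^2\le nN^*/\kappa=O(n^{1/3})$. Summing the level recursion gives

$$\sum_{i<\tau}|\tilde y_i|^2_{Y^{-1}}\le\Psi_\tau+\ell\sum_{i<\tau}\sigma_i^2=O(n^{4/3}).$$

Consequently

$$\mathbb E\sum_{i<\tau}\big(|x_i|^2+|s_i|^2+|\tilde y_i|^2+|\nu_i|^2\big)=O(n^{4/3}).$$

The pair $(e_i,f_i)$ is a fixed linear function of the preceding $k+d$ values of $(x,s,\tilde y,\nu)$. Indeed, (22) and observability determine $e_{i-d}$. The last $d$ values of $(s,\nu)$ determine $f_{i-d}$. The recursion then gives $(e_i,f_i)$. It follows that

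$$\mathbb E\Big(\sum_{i\le\tau}\lambda_i\Big)^2\le c\,\mathbb E\sum_{i\le\tau}\sigma_i^2\big(\sigma_i^2+|e_i|^2+|f_i|^2+|x_i|^2\big)=O(n^{5/3}).$$

By Chebyshev's inequality, $\Pr(\mathcal B)\to0$.

### C. Error analysis

We analyze the untruncated policy and reveal $\tilde y$ to the receiver. Let $\xi_i$ be the state of (2) with $u=0$, and put $\hat\xi_i=\xi_i-e_i$. Then

$$(\hat\xi_{i+1},y_i)=A\hat\xi_i+\tilde y_i,$$

so $y_1^i$ is a function of $\tilde y_1^i$.

Given the message and the common randomness, $\tilde y_1^{i-1}$ determines $x_i$, $e_i$, $f_i$ and $\sigma_i$, by induction. Conditionally on these, $\tilde y_i$ is a known vector plus $\sigma_iv_i$.

Compare this law with the reference law whose conditional densities are

$$a_\kappa\det(\sigma_i^2Y)^{-1/2}\,(\sigma_{i+d}/\sigma_i)^{-\kappa}.$$

The levels are computed from $\tilde y$ by (22), so the reference law does not involve the message. Its normalizing constant satisfies

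$$a_\kappa^{-1}=\int_{\mathbb R^\ell}\Big(1+\frac{|w|^2-\ell}\kappa\Big)^{-\kappa/2}dw\ \longrightarrow\ (2\pi e)^{\ell/2},$$

because the integrand is integrable for $\kappa>\ell$ and decreases in $\kappa$.

Since $\det Y/\det\Sigma=\det W$, the log-likelihood ratio telescopes to

$$\imath=\frac n2\log\det W+\frac12\sum_{i\le n}\big(\ell-|v_i|^2_{\Sigma^{-1}}\big)+\kappa\sum_{j=1}^d\log\sigma_{n+j}+o(n).$$

The second term is $o(n)$ in probability. Outside $\mathcal B$, the third term is at most $O(\kappa\log n)=o(n)$.

Fix $R'$ with $\frac12\log\det W<R'<R$. Under the reference law, any decoder is correct with probability at most $e^{-nR}$. A change of measure gives $\Pr(\hat m=m,\ \imath\le nR')\le e^{-n(R-R')}$. Against the actual adversary, therefore,

$$\Pr(\hat m=m)\le\Pr(\mathcal B)+o(1).$$

Under fixed constraints this tends to zero, which completes part (c). Under power adaptation, (25) with a small $\delta$ contradicts reliable decoding, which proves part (b). Theorem 1 is proved. ∎

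### D. Individual sequences

*Proof of Theorem 2.* By Theorem 1(c), $C_d$ is nondecreasing in $d$. An individual sequence is a policy of every finite delay, so the direct parts follow from Theorem 1.

For the converse, note that (5) passes to the limit. We may again assume $\gamma<1$ and $R>R'>C_\infty(1)$. Take $\delta$ small, or $\delta=0$ under fixed constraints, and choose $N_0$ with

$$\gamma N^*+\delta<N_0<N^*.$$

In the power adaptation problem, let the transmitter fall silent once the feedback shows that the noise energy has exceeded $nN^*$. Until then, it behaves as it would on the sequence truncated just before the overshoot. Its power guarantee therefore holds for every fixed sequence. In both problems it follows that $\mathbb EP\le N_0$ for any independent random noise with $\mathbb EN\le N^*$.

Fix a large $d$, and take $W$ as above with $\frac12\log\det W<R'$. Divide time into blocks of length $d$, padding the last block with zero inputs. Let $\chi_b\in\mathbb R^{k_0}$ be the state of a minimal realization of $H$ at the start of block $b$. Earlier inputs contribute a term $\mathcal O_d\chi_b$ to the outputs of this block. By stability,

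$$\|\mathcal O_d\|\le c,\qquad\sum_b|\chi_b|^2\le c\|x\|^2,$$

with $c$ independent of $d$.

In each block, run a fresh copy of the policy of Section IV-A, with all $d$ initial levels equal to $\sigma$. During these $d$ steps its noise $s^{(b)}$ is a Gaussian vector, proportional to $\sigma$, that does not depend on the inputs. Choose $\sigma$ so that $\mathbb E|s^{(b)}|^2=dN_0$. If $s^{(b)}$ vanishes identically, take $\sigma$ arbitrarily large instead.

Use $s^{(b)}+\mathcal O_dw_b$ as the channel noise in block $b$, with independent $w_b\sim\mathcal N(0,I)$. The blocks are i.i.d., and their mean power is at most $N_0+O(1/d)<N^*$. Hence $N\le N^*$ with probability tending to one.

Reveal $\chi_b+w_b$ at the start of each block, and reveal every $\tilde y_i$. These observations determine the outputs causally. Bound their mutual information with the message, given the common randomness, by the relative entropy to independent Gaussian laws. Use $\mathcal N(0,\sigma^2Y)$ for each $\tilde y_i$. Summing (23) within each block, and applying Jensen's inequality to the terms in $\chi_b$, gives the bound

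$$\frac n2\log\det W+\frac{\mathbb E\|x\|^2-\sum_b\mathbb E|s^{(b)}|^2}{2\sigma^2}+\frac{nk_0}{2d}\log(1+cdN_0)+o(n).$$

The second term is nonpositive, or is an arbitrarily small multiple of $n$ in the degenerate case. For large $d$, the total is at most $nR''$ with some $R''<R$. By Fano's inequality, the error probability stays bounded away from zero. The same is then true for some individual sequence with $N\le N^*$. ∎

## V. Proofs of the corollaries

*Corollary 1.* The case $H_1=0$ is immediate. Otherwise $k=1$, and the state is a multiple of the previous input. With $X=1$, and up to signs,

$$\sqrt\gamma B=\binom\lambda{a_0},\qquad A=\binom0{a_1/\lambda},\qquad F=\binom01,$$

where $\lambda>0$ is free. Put $\mu=\max(1,a_1/\lambda)$. The constraints become

$$W\succeq I,\qquad W\succeq EE^T,\qquad E=\begin{pmatrix}0&\lambda\\\mu&a_0\end{pmatrix}.$$

The least value of $\sqrt{\det W}$ is the product of those singular values of $E$ that exceed one. The lower bound follows from monotonicity of eigenvalues, and a $W$ commuting with $EE^T$ attains it. Since $\|E\|\ge1$, this value is $\max(\|E\|,\lambda\mu)$, where

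$$2\|E\|=\sqrt{a_0^2+(\mu+\lambda)^2}+\sqrt{a_0^2+(\mu-\lambda)^2}.$$

For $\lambda\ge a_1$ the value is nondecreasing in $\lambda$, so we may take $\lambda\mu=a_1$ with $\mu\ge1$. Then $\|E\|$ increases with $\lambda^2+\mu^2$, which is least at $\mu=\max(1,\sqrt{a_1})$. Substitution gives the three cases. ∎

*Corollary 2.* Put $\mathcal H=\sum_{j<d}\operatorname{tr}H_jH_j^T$, and split $H=H_{<d}+H_{\ge d}$ by delay.

For the upper bound, let $s=-H_{\ge d}x+H_{<d}w$, where $w$ is white Gaussian noise of variance $\sigma^2$ per coordinate. By stability, $\|H_{\ge d}x\|\le c\|x\|$. The noise is thus admissible with high probability if $c\sqrt{P^*}+\sigma\sqrt{\mathcal H}<\sqrt{N^*}$. The output is a causal function of $x+w$, so reliable rates are at most $P^*/(2\sigma^2)$, even with feedback. For small $\gamma$ this gives

$$C_d(\gamma)\le\frac{\gamma\mathcal H}{2(1-c\sqrt\gamma)^2}.$$

For the lower bound, take a minimizer with $X=I$. Define $O_0v=[v]_2$ and $O_{j+1}v=O_jA[v]_1$. Then

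$$O_jB=H_j,\qquad O_jAA^TO_j^T=O_{j+1}O_{j+1}^T,\qquad O_{d-1}FF^TO_{d-1}^T=I.$$

Conjugate the third constraint by $O_0,\dots,O_{d-2}$ and the second by $O_{d-1}$. The sum telescopes to

$$\sum_{j<d}O_j(W-I)O_j^T\succeq\gamma\sum_{j<d}H_jH_j^T.$$

Since $\|A\|^2\le\|W\|\le e^{2C_d}$, induction gives $\sum_{j<d}O_j^TO_j\preceq e^{2(d-1)C_d}I$. Also $\operatorname{tr}(W-I)\le\det W-1$. Taking traces,

$$e^{2(d-1)C_d}\big(e^{2C_d}-1\big)\ge\gamma\mathcal H.$$

The two bounds give the limit. ∎

*Corollary 3.* Put $\gamma=P^*/N^*$, and let $\lambda>1$ solve $\lambda^d(2\lambda-1)=\sqrt\gamma$. Then $\sqrt\gamma H(1/\lambda)=\lambda$, so $\lambda$ is an eigenvalue of the square matrix $[\,A\ \ \sqrt\gamma B\,]$ in every state basis. With $X=I$, the first and third constraints give $\det W\ge\|W\|\ge\lambda^2$. Since $2\lambda-1\le\lambda^2$,

$$C_d(\gamma)\ge\log\lambda\ge\frac{\log\gamma}{2(d+2)}\ge\frac{\eta^2}{8(d+2)}.$$

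Without feedback, let $G(z)=\eta^3/(1+\eta-z)$, and let $w$ be white Gaussian noise of variance $P^*/(4\eta^3)$. The policy

$$s=-H(1-G)x+HGw$$

has delay $d$. On the unit circle, with $t=|1-z|^2$,

$$|H|^2=\frac1{1+2t},\qquad|1-G|^2\le1-\frac{\eta^4}{\eta^2+2t}.$$

Treating $2t\ge\eta^2$ and $2t\le\eta^2$ separately gives $|H(1-G)|^2\le1-\eta^2/2$.

The impulse response of $HG$ has energy at most $\eta^5/2$, so $HGw$ has mean power at most $P^*\eta^2/8$. Its energy has variance $O(n)$. Because there is no feedback, $x$ is independent of $w$, and the cross term in $\|s\|^2$ has mean zero and variance $O(n)$. Thus, with probability tending to one,

$$N\le(1-3\eta^2/8)P^*+o(1)<N^*.$$

The output is $HG(x+w)$, so no rate above $\frac12\log(1+4\eta^3)\le2\eta^3$ is reliable. ∎

## VI. Discussion

The optimal input has two parts, which correspond to the last two constraints in (4). The part driven by $\alpha$ is scrambled, and the adversary cannot respond to it for $d$ steps. The part driven by $\beta$ describes the receiver's error about the channel state. It is not scrambled, and the adversary may be able to predict it. The multipliers in (14) set the balance between the two. On the channel of [1], $Z_2=0$ and only the scrambled part is sent.

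The fictitious inputs account for the adversary's ignorance. In (6), their energy is charged to the transmitter. In (7), they are subtracted from the noise. They are uncorrelated with the noise because each one reaches the output before the adversary can react to it, so the two energies cancel. This is why one formula, applied to a larger system, covers every finite delay.

The random choice among $K$ registers keeps the adversary from aiming a burst at a large symbol. It turns a bound on mean power into a bound that holds with high probability in each transmission. This addresses a weakness noted in [1], and it is what allows one scheme to solve both problems of Section II.

The results have several limitations. The channel must be known and the feedback perfect. The scheme uses $1+\log_2K$ bits of common randomness per symbol, and the vector $\omega$ is obtained by averaging. Independent background noise can be counted as part of $s$ in Theorem 1(a), but our converse does not cover a model in which the adversary cannot control that noise. For individual sequences, the capacity is given as a limit, and we prove only a weak converse. Finding the capacity with a Gaussian noise floor, or with delay in the feedback link as well, remains open.
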